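# ON DISTRIBUTION-FREE FORMULAS FOR THE STATIONARY LOSS OF STOCHASTIC QUASIGRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a constant step size and additive, independent, identically distributed gradient errors, the stationary mean of a quadratic objective, or of $|x|$, depends on the error distribution only through its covariance. We find all objectives with this property among the convex functions on $\mathbb R^k$ that have one minimum point and at most quadratic growth. They form an explicit class, whose differentiable members are the quadratics. For every other such objective and every sufficiently small step size, even the full moment sequence of the errors does not determine the stationary loss.

## 1. INTRODUCTION AND ORIGIN OF THE QUESTION

Let $h$ be a convex function on $\mathbb R^k$ which is to be minimized. We place its minimum point at the origin and assume throughout that

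$$h(0)=0,\qquad 0<h(x)\le K(1+\|x\|^2)\quad (x\neq0). \tag{1}$$

Let $g(x)$ be the shortest subgradient of $h$ at $x$. The stochastic quasigradient method with constant step size $0<a\le 1/(2K)$ is

$$X_{n+1}=X_n-a\,(g(X_n)+Z_n), \tag{2}$$

where the errors $Z_n$ are independent, with common distribution $G$ and covariance matrix $C$. We call $G$ *admissible* if it has mean zero, finite moments of all orders and a positive continuous density. The process then has a unique stationary distribution $\pi_{a,G}$. Writing $\pi f=\int f\,d\pi$, we call $L=\pi_{a,G}h$ the *stationary loss*.

G. Pflug (1983) prepared his step-size rule by studying two univariate examples. For errors of variance $\sigma^2$ his calculations give

$$L=\frac{a\sigma^2}{2(2-a\lambda)}\quad\text{if } h=\frac\lambda2x^2,\qquad\qquad L=\frac a2(\alpha^2+\sigma^2)\quad\text{if } h=\alpha|x|. \tag{3}$$

The first formula is to be expected, since the recursion is linear. The second is more remarkable. There the stationary distribution depends on $G$ through ladder heights, as was shown by A. Borovkov (1981) and, more generally, by V. Vysotsky (2024). Yet the loss involves only $\sigma^2$. We therefore ask: *for which objective functions does such a distribution-free formula exist?*

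Later work has gone mainly in three directions.

(i) For quadratic objectives the stationary mean is the minimum point, a fact exploited by F. Bach and E. Moulines (2013). A. Dieuleveut, A. Durmus and F. Bach (2020) gave exact formulas in this case and expansions in $a$ for smooth, strongly convex objectives.

(ii) The limit $a\to0$, in which the errors enter through their covariance, was studied by Chen et al. (2021), Wang et al. (2026) and Zhang et al. (2026).

(iii) S. Yaida (2019) derived exact relations between stationary averages for general objectives. They connect one unknown average with another.

To our knowledge no converse to (3) has been given. The answer involves the following class.

**1.1 Definition.** A function satisfying (1) is *spherical* if it can be written as

$$h(x)=\max_{\omega\in\Omega}\Big[\langle\omega_0,x\rangle+\frac12\sum_{j=1}^m\lambda_j\langle\omega_j,x\rangle_+^2\Big]. \tag{4}$$

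Here $\mathbb R^k=U_0\oplus\dots\oplus U_m$ is an orthogonal decomposition, $\lambda_j>0$, and $\Omega$ is a compact set of tuples $(\omega_0,\dots,\omega_m)$ with $\omega_j\in U_j$. All the vectors $\omega_0$ lie on one sphere of $U_0$, with centre $b_0$ and radius $\rho\ge0$. For $j\ge1$, each $\omega_j$ has length one or zero. We allow $m=0$, and $U_0$ (but no other $U_j$) may be $\{0\}$.

Let $\Pi_j$ be the projection onto $U_j$. We shall show that a spherical function has loss

$$L=\frac a2\Big[\rho^2-\|b_0\|^2+\operatorname{tr}(\Pi_0C)+\sum_{j=1}^m\frac{\operatorname{tr}(\Pi_jC)}{2-a\lambda_j}\Big]. \tag{5}$$

Our main result, Theorem 5.2, is the converse. *If $h$ satisfies (1) and is not spherical, then for every sufficiently small $a$ there are two admissible error distributions with the same moments of all orders and different losses.* Thus every formula valid for all small steps is a superposition of the two types in (3). For the stationary mean and the mean square error, the same question singles out the quadratics (Theorem 5.4).

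The two error distributions may depend on $a$, and those we use have variances of order $1/a$. The result therefore does not conflict with expansions in $a$ for a fixed $G$.

Section 2 proves (5) and gives examples. Sections 3 and 4 derive a necessary condition for an arbitrary stationary average, and Section 5 solves it.

## 2. EXAMPLES

Put $w(x)=(1+\|x\|^2)^{1/2}$ and $\alpha=\min_{\|x\|=1}h(x)>0$. The letter $c$ denotes constants which may change from line to line. Convexity, and the subgradient inequality at the point $v/(2K)$, give for $v\in\partial h(x)$

$$\langle v,x\rangle\ge h(x)\ge\alpha(\|x\|-1),\qquad \langle v,x\rangle\ge h(x)+\frac{\|v\|^2}{4K}-K. \tag{6}$$

In particular $\|v\|\le c\,w(x)$.

**2.1 Lemma.** For admissible $G$, the distribution $\pi_{a,G}$ exists, is unique, and has a positive density and finite moments. If $E\|aZ_n\|^j\le c_ja$ for all $j\ge2$, these moments have bounds depending only on $h$ and the $c_j$. If $X$ has distribution $\pi_{a,G}$ and $B$ is a symmetric matrix, then

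$$Eg(X)=0,\qquad 2E\langle BX,g(X)\rangle=a\big(E\langle Bg(X),g(X)\rangle+\operatorname{tr}(BC)\big). \tag{7}$$

*Proof.* By (6), $w(x-ag(x))^2\le w(x)^2-2a(h(x)-K)$. For an integer $p\ge1$, expansion of the polynomial $w^{2p}$ gives $Ew^{2p}(y-aZ_n)\le w^{2p}(y)+ca\,w^{2p-2}(y)$. Hence

$$E\big(w^{2p}(X_{n+1})\mid X_n=x\big)\le w^{2p}(x)-a\Big(\frac\alpha2w^{2p-1}(x)-c\Big).$$

The assumption on the density makes the chain irreducible and bounded sets small. Foster's criterion and the associated moment bound (Meyn and Tweedie, 1993, Theorems 11.3.4 and 14.3.7) yield a unique stationary distribution, with $\pi_{a,G}w^{2p-1}\le2c/\alpha$. It is a convolution with a positive density. The identities (7) say that the expectations of $X_n$ and $\langle BX_n,X_n\rangle$ do not change in one step. ∎

The second identity in (7) is a form of Yaida's first relation. The same device was used for queues by Kingman (1962).

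**2.2 Theorem.** If $h$ is spherical, then (5) holds for all $a\le1/(2K)$ and all admissible $G$.

*Proof.* Where $h$ is differentiable, its gradient is that of any bracket attaining the maximum in (4). Thus, almost everywhere,

$$\|\Pi_0g-b_0\|=\rho,\qquad \|\Pi_jg\|^2=\lambda_j\langle x,\Pi_jg\rangle\quad(j\ge1), \tag{8}$$

$$h=\langle x,\Pi_0g\rangle+\frac12\sum_{j\ge1}\langle x,\Pi_jg\rangle. \tag{9}$$

Since $Eg=0$, we have $E\|\Pi_0g\|^2=\rho^2-\|b_0\|^2$. Condition (1) implies $\lambda_j\le2K$, so $a\lambda_j\le1$. Taking $B=\Pi_0$ and $B=\Pi_j$ in (7) gives

$$E\langle X,\Pi_0g\rangle=\frac a2\big(\rho^2-\|b_0\|^2+\operatorname{tr}(\Pi_0C)\big),\qquad E\langle X,\Pi_jg\rangle=\frac{a\operatorname{tr}(\Pi_jC)}{2-a\lambda_j}.$$

Now use (9). ∎

**2.3 Example** (Homogeneous functions of degree one). For $m=0$, a spherical function is the support function of a convex body whose extreme points lie on a sphere. The Euclidean norm, the maximum norm and the spectral norm of a matrix all have $L=\frac a2(1+\operatorname{tr}C)$. The $\ell_1$-norm has $L=\frac a2(k+\operatorname{tr}C)$. Every maximum of $k+1$ linear forms which satisfies (1) is spherical, because a simplex has a circumscribed sphere.

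**2.4 Example** (Homogeneous functions of degree two). The function $\frac12\|x\|_\infty^2$ is spherical with $U_1=\mathbb R^k$ and $\lambda_1=1$. It has exactly the same loss as $\frac12\|x\|^2$, although for $k\ge2$ its gradient is discontinuous. The function $\frac12\|x\|_1^2$ is spherical with $\lambda_1=k$.

**2.5 Example** (Mixed case). The two kinds of behavior can be coupled. The function $h(y,z)=\max(\frac12y^2+z,\,-z)$ is spherical, although it is not a sum of functions of $y$ and of $z$. Its loss is $\frac a2\big(1+\sigma_z^2+\sigma_y^2/(2-a)\big)$.

## 3. A PROCESS IN CONTINUOUS TIME

To prove the converse we perturb the errors by rare jumps. This is easier after a passage to continuous time.

Let $\mathcal N$ be the set of finite measures $\nu$ on $\mathbb R^k$ with finite moments and $\int\zeta\,\nu(d\zeta)=0$. For $\nu\in\mathcal N$, let $\Lambda_t$ be the sum of $\sqrt2$ times a standard Brownian motion and an independent compound Poisson process with jump measure $\nu$. Consider

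$$X_t=x-\int_0^tg(X_r)\,dr+\Lambda_t. \tag{10}$$

Without jumps, Girsanov's theorem gives a weak solution whose transition probabilities are equivalent to Lebesgue measure. By monotonicity of $g$, the distance between two solutions with the same $\Lambda$ cannot increase. Hence the solution is strong and unique (Karatzas and Shreve, 1991, Section 5.3) and has the Feller property. Inserting the jumps one at a time preserves these properties and the absolute continuity of the transition probabilities $P_t$. The generator is

$$\mathcal A\varphi=\Delta\varphi-\langle g,\nabla\varphi\rangle+J_\nu\varphi,\qquad J_\nu\varphi(x)=\int\big(\varphi(x+\zeta)-\varphi(x)\big)\,\nu(d\zeta).$$

An *observable* will be a Borel function of polynomial growth which is continuous almost everywhere. Polynomials in $x$, $h$ and $g$ are observables.

**3.1 Lemma.**

(a) In total variation norm, $\|P_t(x,\cdot)-P_t(y,\cdot)\|\le\|x-y\|/\sqrt t$.

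(b) For $q\ge2$ we have $P_tw^q\le w^q+ct$. There is a unique invariant distribution $\pi_\nu$. Its moments are bounded in terms of $h$ and upper bounds for $\int\|\zeta\|^j\nu(d\zeta)$, $j\ge2$.

(c) The distribution $G(a,\nu)$ of $-\Lambda_a/a$ is admissible, and $\pi_{a,G(a,\nu)}f\to\pi_\nu f$ as $a\to0$ for every observable $f$.

(d) Let $\tau>1$, and let $\nu_{\tau,\delta}$ put mass $(\tau-1)/\delta^2$ at each of the $2k$ points $\pm\delta e_i$. As $\delta\to0$, its invariant distribution converges weakly to the distribution with density proportional to $e^{-h/\tau}$.

*Proof.* We begin with a comparison of paths. Suppose that $x_i(t)=x-\int_0^tv_i+\ell_i(t)$ with $v_i(t)\in\partial h(x_i(t))$, $i=1,2$. For $d=(x_1-x_2)-(\ell_1-\ell_2)$, monotonicity gives

$$\|d(t)\|^2\le2\int_0^t\|\ell_1-\ell_2\|\,\|v_1-v_2\|\,dr. \tag{11}$$

In each application below, Gronwall's inequality bounds the $v_i$ on $[0,t]$ in terms of $\|x\|$ and the suprema of the driving processes.

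(a) Suppose first that $g$ is Lipschitz. We use the coupling of Arnaudon, Thalmaier and Wang (2006). Give the solution started at $y$ an extra drift of size $\|x-y\|/t$, directed toward the solution started at $x$, until the two meet. By monotonicity they meet by time $t$. The change of measure which removes this drift has relative entropy at most $\|x-y\|^2/(4t)$. Pinsker's inequality gives (a).

In general, use the Yosida approximation $g_\varepsilon$. It is Lipschitz and monotone, with $\|g_\varepsilon\|\le\|g\|$ and $g_\varepsilon(x)\in\partial h(x-\varepsilon g_\varepsilon(x))$. If $X^\varepsilon$ is the corresponding solution, then (11) with $x_2=X^\varepsilon-\varepsilon g_\varepsilon(X^\varepsilon)$ shows that $X^\varepsilon_t\to X_t$. The variation norm is lower semicontinuous under weak convergence, so (a) persists.

(b) Since $\nu$ has mean zero, $|J_\nu w^q|\le cw^{q-2}$. By (6), $\mathcal Aw^q\le-\alpha w^{q-1}+c$. This gives the first assertion. The Krylov–Bogoliubov argument then gives an invariant distribution with $\pi_\nu w^{q-1}\le c/\alpha$. Uniqueness follows from (a).

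(c) Admissibility is due to the Gaussian component. Also $E\|\Lambda_a\|^j\le c_ja$ for $j\ge2$, so the stationary distributions have uniformly bounded moments by Lemma 2.1.

Drive (2) by the increments of $\Lambda$, start it in its stationary distribution, and start (10) at the same point. The piecewise constant interpolation $x_2$ of (2) has the form required in (11), with

$$\ell_2(t)=\Lambda_{a\lfloor t/a\rfloor}+(t-a\lfloor t/a\rfloor)\,g(x_2(t)).$$

Thus $x_2(t)-X_t\to0$ in probability. By the Feller property, every weak limit point of the stationary distributions is invariant for (10), and so equals $\pi_\nu$. Absolute continuity of $\pi_\nu$ and the moment bounds extend the convergence to observables.

(d) By Donsker's theorem and the Skorokhod representation, the driving processes may be taken to converge locally uniformly to $\sqrt{2\tau}$ times a Brownian motion. The moments in (b) are bounded as $\delta\to0$. The argument of (c) therefore applies. The limiting equation is the Langevin equation, whose unique invariant density is proportional to $e^{-h/\tau}$. ∎

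Now fix $\nu\in\mathcal N$ with support in the unit ball, and write $J=J_\nu$. For $0\le s\le1$, let $P^s_t$ and $\pi^s$ belong to the jump measure $s\nu$. Define

$$R^sf(x)=\int_0^\infty\big(P^s_tf(x)-P^s_tf(0)\big)\,dt.$$

We use the norms $|f|_p=\sup|f|/w^p$ and $|f|_V=\sup|f|/V$, where $V=e^{\eta w}$.

**3.2 Lemma.** If $\eta>0$ is small enough, then for $p\ge1$, uniformly in $s$,

$$|R^sf|_V\le c|f|_V,\qquad |R^sf|_{p+1}\le c|f|_p,\qquad |JR^sf|_{p+3/4}\le c|f|_p. \tag{12}$$

If $f\ge0$ has polynomial growth, then $R^sf\ge-cw$.

*Proof.* By (6), for small $\eta$ and some $\gamma>0$,

$$\mathcal AV\le\eta V\,(c\eta+c/w-h/w)\le-\gamma V+c.$$

The kernel $P^0_1$ is Feller, irreducible and aperiodic, so compact sets are small (Meyn and Tweedie, 1993, Proposition 6.2.8 and Theorem 5.5.7). Since $P^s_t\ge e^{-t\nu(\mathbb R^k)}P^0_t$, the minorization is uniform in $s$.

We use Harris' theorem in the form of Hairer and Mattingly (2011). If $PV\le\theta V+b$ with $\theta<1$, and $P$ has a minorization on a set $\{V\le r\}$ with $r>2b/(1-\theta)$, then $P^n$ converges geometrically in the norm $|\cdot|_V$, with constants depending only on these data. Applied to a suitable skeleton, it gives, with a new $\gamma>0$,

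$$|P^s_tf-\pi^sf|_V\le ce^{-\gamma t}|f|_V. \tag{13}$$

This proves the first inequality in (12).

For the others, split the time integral at $T=\eta w(x)/\gamma$. By (13), the part beyond $T$ is at most $c|f|_p$. For $t\le T$, Lemma 3.1(b) gives $P^s_tw^{2p}(y)\le cw(x)^{2p}$ when $y=0$ or $\|y-x\|\le1$. This proves the second inequality. By the Cauchy–Schwarz inequality and Lemma 3.1(a),

$$|P^s_tf(x+\zeta)-P^s_tf(x)|\le c\,t^{-1/4}w(x)^p|f|_p\qquad(t\le T,\ \|\zeta\|\le1).$$

Integration over $t$ proves the third. Finally, if $f\ge0$, then $R^sf(x)\ge-T\sup_tP^s_tf(0)-c$, and the supremum is finite by (13). ∎

What matters in (12) is that the exponent $3/4$ is less than one. The next lemma rests on perturbation identities of the kind given by Schweitzer (1968) for finite chains.

**3.3 Lemma.** Let $|f|_p<\infty$, $p\ge1$, and put $u_s=R^sf$.

(a) For $\mu\in\mathcal N$ we have $\pi_{s\nu+\mu}f-\pi^sf=\pi_{s\nu+\mu}(J_\mu u_s)$.

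(b) As a tempered distribution, $u_s$ is infinitely differentiable in $s$, and $|\partial_s^nu_s|\le c_nw^{p+1+3n/4}$.

(c) The characteristic function $F(s,\xi)$ of $\pi^s$ is smooth in $(s,\xi)$ and analytic in $s\in[0,1]$.

*Proof.* Let $P'_t$ belong to the jump measure $s\nu+\mu$, where either $\mu\in\mathcal N$ or $\mu=(s'-s)\nu$. Duhamel's formula reads

$$P'_t=P^s_t+\int_0^tP'_rJ_\mu P^s_{t-r}\,dr.$$

By Lemma 3.1(b) it extends to functions of polynomial growth. The definition of $R^s$ gives

$$P^s_tu_s-u_s=\int_0^tP^s_r(\pi^sf-f)\,dr. \tag{14}$$

Combining the two formulas, we obtain

$$P'_tu_s-u_s=\int_0^tP'_r\big(\pi^sf-f+J_\mu u_s\big)\,dr. \tag{15}$$

Integration against the invariant distribution of $P'$ proves (a), and also the first identity below. For the second, subtract from (15) its value at $x=0$ and let $t\to\infty$:

$$\pi^{s'}-\pi^s=(s'-s)\,\pi^{s'}JR^s,\qquad R^{s'}-R^s=(s'-s)\,R^{s'}JR^s.$$

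The second identity and (12) give $\partial_s^nu_s=n!\,R^s(JR^s)^nf$, and hence (b). Iteration of the first gives

$$\pi^{s'}=\sum_{n\ge0}(s'-s)^n\,\pi^s(JR^s)^n$$

for small $|s'-s|$, since $JR^s$ is bounded in the norm $|\cdot|_V$. The map $\xi\mapsto e^{i\langle\xi,\cdot\rangle}$ is smooth in this norm, so (c) follows. ∎

## 4. AVERAGES DETERMINED BY MOMENTS

We call an observable $f$ *determined at $a$* if $\pi_{a,G}f=\pi_{a,G'}f$ whenever the admissible distributions $G$ and $G'$ have the same moments of all orders.

A first-order perturbation will show that, for such an $f$, the convolution of $u_s$ with the reflected distribution $\pi^s$ is a polynomial. We want to conclude that $u_0$ is itself a polynomial. The obstacle is that $F(s,\xi)$ may have zeros. The following lemma removes it by showing that the spectrum of $u_s$ cannot follow a zero which moves with $s$.

**4.1 Lemma.** Let the functions $u_s$, $0\le s\le1$, be infinitely differentiable in $s$ as tempered distributions, with $|\partial_s^nu_s|\le c_nw^{q+3n/4}$ for some $q\ge0$. Put

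$$\Sigma=\{(s,\xi):\ \xi\ne0,\ \xi\in\operatorname{supp}\hat u_s\}.$$

If a smooth function $\Phi(s,\xi)$ vanishes on $\Sigma$, then so does $\partial\Phi/\partial s$.

*Proof.* The Fourier transform of a function bounded by $cw^r$ is a distribution of order at most $r+k+1$. A distribution of order at most $N-1$ is annihilated by the $N$th power of any smooth function vanishing on its support (Hörmander, 1990, Theorem 2.3.3).

We may assume that $\Phi$ is real. Suppose that $\partial\Phi/\partial s\ne0$ at a point of $\Sigma$. Near this point the zeros of $\Phi$ lie on a smooth graph $s=\theta(\xi)$. We work in a small product neighborhood of the point, using one-sided derivatives if $s$ is an endpoint. There

$$(s-\theta)^N\hat u_s=0 \tag{16}$$

for some $N\ge1$ independent of $s$.

Put $v_s=(s-\theta)^{N-1}\hat u_s$. Differentiating $(s-\theta)v_s=0$ repeatedly gives $(s-\theta)\partial_s^nv_s=-n\,\partial_s^{n-1}v_s$, and so

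$$(s-\theta)^n\,\partial_s^nv_s=(-1)^nn!\,v_s. \tag{17}$$

One more multiplication by $s-\theta$ gives zero. Hence $\partial_s^nv_s$ is supported in $\{\xi:\theta(\xi)=s\}$. Its order is at most $q+k+1+3n/4$, which is less than $n-1$ for large $n$. The left side of (17) then vanishes, so $v_s=0$.

Thus (16) holds with $N-1$ in place of $N$. Repeating the argument, we find that $\hat u_s=0$ throughout the neighborhood. This is impossible, since the neighborhood meets $\Sigma$. ∎

**4.2 Theorem.** Let $f$ be an observable with $|f|_p<\infty$, $p\ge1$, which is determined at every term of a sequence $a\to0$. Then there are a polynomial $Q$ of degree at most $p+1$ and a constant $\kappa$ such that

$$f=\langle\nabla Q,g\rangle-\Delta Q+\kappa\quad\text{a.e.} \tag{18}$$

If $p=1$, or if $p=2$ and $f\ge0$, then

$$f(x)=\langle Mx+b,g(x)\rangle+\kappa\quad\text{a.e.} \tag{19}$$

for some symmetric matrix $M$, vector $b$ and constant $\kappa$. If $h$ and $f$ are even, the hypothesis is needed only for symmetric error distributions.

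*Proof.* Take $\nu=\nu_{\tau,\delta}$ with $\tau>1$ and $\delta\le1$, and put $u_s=R^sf$. Let $\psi$ be a real Schwartz function all of whose moments vanish. The measures

$$\mu_1=\big(\psi_+(\zeta)+\psi_+(-\zeta)\big)\,d\zeta,\qquad \mu_2=\mu_1-\psi(\zeta)\,d\zeta$$

belong to $\mathcal N$ and have equal moments. Hence the two error distributions $G(a,s\nu+\varepsilon\mu_i)$ have equal cumulants, and therefore equal moments. By the hypothesis and Lemma 3.1(c),

$$\pi_{s\nu+\varepsilon\mu_1}f=\pi_{s\nu+\varepsilon\mu_2}f.$$

By Lemma 3.3(a), $\pi_{s\nu+\varepsilon\mu_i}(J_{\mu_i}u_s)$ is the same for $i=1,2$. That lemma and Lemma 3.1(b) also show that $\pi_{s\nu+\varepsilon\mu_i}\varphi\to\pi^s\varphi$ as $\varepsilon\to0$, for every $\varphi$ of polynomial growth. In the limit we obtain

$$\int\psi(\zeta)\,\bar u_s(\zeta)\,d\zeta=0,\qquad\text{where}\quad \bar u_s(\zeta)=\int u_s(x+\zeta)\,\pi^s(dx). \tag{20}$$

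If $h$ and $f$ are even, so is $\bar u_s$. It is then enough to treat even $\psi$, for which all the error distributions used are symmetric.

By (20), the Fourier transform $F(s,\cdot)\,\hat u_s$ of $\bar u_s$ vanishes away from the origin. Thus $F$ vanishes on $\Sigma$, and by Lemma 4.1 so do all its derivatives in $s$.

Suppose that $\xi\ne0$ belongs to the support of $\hat u_0$. Analyticity in $s$ gives $F(1,\xi)=0$. Since $u_0$ does not depend on $\tau$ or $\delta$, Lemma 3.1(d) yields

$$\int e^{i\langle\xi,x\rangle-h(x)/\tau}\,dx=0$$

for all $\tau>1$. By analyticity this holds for all $\tau>0$. But the normalized density $e^{-h/\tau}$ concentrates at the origin as $\tau\to0$, so its characteristic function tends to one. This is a contradiction.

Hence $\hat u_0$ is supported at the origin, and $u_0$ agrees almost everywhere with a polynomial $Q$. Compare (14) for $s=0$ with Itô's formula for $Q$. For almost every $x$ this gives

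$$\int_0^tP^0_r\big(f-\pi^0f+\Delta Q-\langle g,\nabla Q\rangle\big)(x)\,dr=0.$$

Dividing by $t$ and letting $t\to0$ at continuity points proves (18).

Lemma 3.2 bounds the degree of $Q$ by $p+1$. If $f\ge0$, then $Q\ge-cw$, which excludes degree three. This proves (19). ∎

**4.3 Example** (The absolute value). Let $h=\alpha|x|$ and $f=|x|^p$, $p>0$. Equation (18) forces $p$ to be an integer. Subtracting and adding the resulting polynomial identities on the two half-lines gives

$$2\alpha Q'=x^p-(-x)^p,\qquad 2\kappa-2Q''=x^p+(-x)^p.$$

These are compatible only for $p=1$. Here the stationary distribution of $X/a$ does not depend on $a$. Hence, at every step size, *the first absolute moment is the only one determined by the moments of the errors*, even for symmetric errors.

This explains the difficulty with the variance reported by Pflug (1983). It also corrects his remark on the higher odd moments: the derivatives of his functional equation determine the odd cumulants of $|X|$, rather than its odd moments.

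## 5. THE CLASSIFICATION

Two remarks will be used repeatedly. A *limit gradient* of a convex function at $x$ is a limit of gradients at points tending to $x$. Limit gradients exist at every point, and their convex hull is the subdifferential (Rockafellar, 1970, Theorems 25.5 and 25.6). A continuous identity in $x$ and $g(x)$ which holds almost everywhere holds for all limit gradients.

Secondly, suppose that $\langle Mx+b,g(x)\rangle=\varphi(x)$ almost everywhere, where $\varphi$ is continuous and $M$ is any matrix. Then

$$\frac d{dt}h(x(t))=\varphi(x(t))\qquad\text{whenever}\quad \dot x=Mx+b. \tag{21}$$

The integrated form of (21) holds for almost every starting point by Fubini's theorem, and then for all by continuity.

**5.1 Lemma.** Let $H$ be a convex function on a Euclidean space, positive away from the origin, with $H(ty)=t^2H(y)$ for $t\ge0$. Let $A_0=I,A_1,A_2,\dots$ be symmetric matrices such that

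$$\langle A_nv,v\rangle=\langle A_{n+1}y,v\rangle\qquad(n\ge0) \tag{22}$$

whenever $v=\nabla H(y)$. Then $A_1$ is positive definite and $A_n=A_1^n$.

*Proof.* Let $e$ maximize $H$ on the unit sphere and put $\lambda=2H(e)>0$. Since $H(y)\le\lambda\|y\|^2/2$ with equality at $e$, we have $\nabla H(e)=\lambda e$ and

$$0\le H(e+y)-H(e)-\lambda\langle e,y\rangle\le\frac\lambda2\|y\|^2. \tag{23}$$

We first show by induction that $A_ne=\lambda^ne$. If this holds for $n$, then (22) at $e$ gives $A_{n+1}e=\lambda^{n+1}e+d$ with $d\perp e$. Let $\lambda e+\delta$ be a limit gradient at $e+td$, where $t\downarrow0$. By (23), $\delta=O(t)$ and $\langle d,\delta\rangle\ge0$. Euler's identity $\langle y,v\rangle=2H(y)$ gives $\langle e,\delta\rangle=O(t^2)$. Therefore (22) at $e+td$ reads

$$\lambda^{n+2}+O(t^2)=\lambda^{n+2}+\lambda t\|d\|^2+\langle d,\delta\rangle+O(t^2),$$

and $d=0$.

It follows that all the $A_n$ preserve $e^\perp$. For $y\in e^\perp$ and $\varepsilon\ge0$ put

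$$H_\varepsilon(y)=\sup_{r\in\mathbb R}\Big[H(y+re)-\frac{\lambda+\varepsilon}2r^2\Big].$$

These functions are convex and homogeneous of degree two. They lie between $H(y)$ and $\lambda\|y\|^2/2$, and they increase to $H_0$ as $\varepsilon\downarrow0$.

Fix a point $y$ where $H_0$ is differentiable. For $\varepsilon>0$ the supremum is attained at some $r_\varepsilon$, and

$$\varepsilon r_\varepsilon^2/4\le H_{\varepsilon/2}(y)-H_\varepsilon(y)\to0.$$

A limit gradient of $H$ at $y+r_\varepsilon e$ has the form $v_\varepsilon+(\lambda+\varepsilon)r_\varepsilon e$ with $v_\varepsilon\in\partial H_\varepsilon(y)$. Substitution in (22) gives

$$\langle A_{n+1}y,v_\varepsilon\rangle-\langle A_nv_\varepsilon,v_\varepsilon\rangle=\lambda^n(\lambda+\varepsilon)\,\varepsilon r_\varepsilon^2\to0.$$

Since $v_\varepsilon\to\nabla H_0(y)$, the function $H_0$ satisfies the hypotheses on $e^\perp$. Induction on the dimension completes the proof. ∎

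**5.2 Theorem.** For a convex function $h$ satisfying (1), the following are equivalent.

(i) $h$ is spherical.

(ii) For every $a\le1/(2K)$, the loss depends on the admissible distribution $G$ only through its covariance matrix.

(iii) The observable $h$ is determined at every term of some sequence $a\to0$.

*Proof.* Theorem 2.2 shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). Below, "determined" refers to this fixed sequence of step sizes.

*Step 1. Homogeneity.* By Theorem 4.2, $h=\langle Bx+b,g\rangle+\kappa$ almost everywhere, with $B$ symmetric. By (21), the flow of $\dot x=Bx+b$ multiplies $h-\kappa$ by $e^t$. The flow maps are bijections, so comparison of minima gives $\kappa=0$. The origin must then be fixed, so $b=0$. Thus

$$h=\langle Bx,g\rangle,\qquad h(e^{tB}x)=e^th(x),\qquad g(e^{tB}x)=e^{t(I-B)}g(x), \tag{24}$$

the formulas involving $g$ being valid where $h$ is differentiable. Along an eigenvector $e$ with eigenvalue $\beta$ we have $\beta\neq0$ and $h(re)=r^{1/\beta}h(e)$ for $r>0$. Convexity and (1) give $\frac12\le\beta\le1$.

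*Step 2. Only the eigenvalues $\frac12$ and $1$ occur.* By (7) and (24), the nonnegative observable $\langle Bg,g\rangle$ is determined. Theorem 4.2 gives, with new $b$ and $\kappa$,

$$\langle Bg,g\rangle=\langle Mx+b,g\rangle+\kappa.$$

Let the subscripts $\beta,\gamma$ denote components in the eigenspaces of $B$. At the point $e^{tB}x$ this identity becomes

$$\sum_\beta\beta e^{(2-2\beta)t}\|g_\beta\|^2=\sum_{\beta,\gamma}e^{(1+\beta-\gamma)t}\langle Mx_\beta,g_\gamma\rangle+\sum_\gamma e^{(1-\gamma)t}\langle b_\gamma,g_\gamma\rangle+\kappa. \tag{25}$$

We compare the coefficients of the exponentials.

An exponent $1+\delta>1$ gives $\langle Nx,g\rangle=0$, where the nilpotent matrix $N$ consists of the blocks of $M$ with $\beta-\gamma=\delta$. By (21), each polynomial curve $e^{tN}x$ stays in a level set of $h$, which is bounded. Hence $N=0$. Being symmetric, $M$ is block diagonal.

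If $\frac12<\beta<1$ were an eigenvalue, the exponent $2-2\beta$ would now express $\|g_\beta\|^2$ as a linear form in $g$. The stationary mean of such a form is zero by (7), so $g_\beta=0$ almost everywhere. Then $h$ would be constant along the eigenspace, contrary to (1).

We may therefore write $x=(y,z)$, where $y$ lies in the eigenspace $U'$ for $\frac12$ and $z$ in the eigenspace $U_0$ for $1$. We have

$$h(ry,r^2z)=r^2h(y,z)\quad(r>0),\qquad h(y,z)\ge c\,(\|y\|^2+\|z\|) \tag{26}$$

with $c>0$. The exponent zero in (25) gives $\|g_z\|^2=\langle b_z,g_z\rangle+\kappa$. Thus the $U_0$-components of all gradients lie on one sphere, and $E\|g_z\|^2=\kappa$.

*Step 3. The quadratic directions.* We construct symmetric matrices $A_0=I,A_1,\dots$ on $U'$ such that each $f_n=\langle A_ng_y,g_y\rangle$ is determined and

$$f_n=\langle A_{n+1}y,g_y\rangle\quad\text{a.e.} \tag{27}$$

The observable $f_0=2\langle Bg,g\rangle-2\|g_z\|^2$ is determined by Step 2. Suppose that $f_n$ is determined. For large $r$ it is the difference of the nonnegative determined observables $f_n+rf_0$ and $rf_0$. It therefore has the form (19). Retaining the terms of exponent one, as in (25), we get

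$$f_n=\langle A_{n+1}y,g_y\rangle+\langle M'z,g_z\rangle \tag{28}$$

with symmetric matrices $A_{n+1}$ and $M'$.

To see that $M'=0$, let $v\in\partial h(0,z)$. Homogeneity gives $h(0,z)=\langle v_z,z\rangle$, and hence $\langle v_y,y\rangle\le h(y,0)=O(\|y\|^2)$ for all $y$. So $v_y=0$. Applying (28) to limit gradients at $(0,z)$, we find that $\langle M'z,\nabla_zh(0,z)\rangle=0$ wherever $h(0,\cdot)$ is differentiable. By (21) for this function, all the curves $e^{tM'}z$, $t\in\mathbb R$, are bounded. Since $M'$ is symmetric, it vanishes.

This proves (27). Extending $A_{n+1}$ by zero on $U_0$, we obtain from (7)

$$2Ef_n=a\big(Ef_{n+1}+\operatorname{tr}(A_{n+1}C)\big).$$

So $f_{n+1}$ is determined, and the construction continues.

Passing to limit gradients at $(y,0)$ shows that $H(y)=h(y,0)$ satisfies (22). By Lemma 5.1, $A_n=A_1^n$. Let $\lambda_1,\dots,\lambda_m>0$ be the distinct eigenvalues of $A_1$, with eigenspaces $U_1,\dots,U_m$. Then (27) says that

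$$\sum_{j=1}^m\lambda_j^n\big(\|\Pi_jg\|^2-\lambda_j\langle x,\Pi_jg\rangle\big)=0\qquad(n\ge0).$$

A Vandermonde matrix is invertible, so each bracket vanishes. We have now recovered (8) and (9). Taking convex hulls of limit gradients gives

$$\|\Pi_jv\|^2\le\lambda_j\langle x,\Pi_jv\rangle\qquad(v\in\partial h(x),\ j\ge1). \tag{29}$$

*Step 4. The representation.* Let $h^*$ be the convex conjugate of $h$ and put

$$D(v)=h^*(v)-\sum_{j\ge1}\frac{\|\Pi_jv\|^2}{2\lambda_j}.$$

Fix a gradient $v=\nabla h(x)$. Since $h^*(v)=\langle v,x\rangle-h(x)$, (8) and (9) give $D(v)=0$. For $t_1,\dots,t_m>0$ put $v(t)=\Pi_0v+\sum_jt_j\Pi_jv$. We claim that $D(v(t))\le0$. By (26), multiplying all the $t_j$ by $r$ multiplies $D(v(t))$ by $r^2$. We may therefore assume that $t_j\le1$.

Let $0<\theta<1$. Then $h-\theta\langle v,\cdot\rangle\ge(1-\theta)h-\theta h^*(v)$. By (26), $h^*$ is finite in a neighborhood of the affine space $\theta\Pi_0v+U'$. Every point $v'$ of this space thus has some $x'\in\partial h^*(v')$, and then $v'\in\partial h(x')$. By (29), the one-sided derivative of $D$ at $v'$ in the direction $\Pi_jv'$ is at least

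$$\langle x',\Pi_jv'\rangle-\|\Pi_jv'\|^2/\lambda_j\ge0.$$

So $D(\theta v(t))$ is nondecreasing in each $t_j$, and $D(\theta v(t))\le D(\theta v)$. Let $\theta\to1$. The claim follows from the lower semicontinuity of $h^*$ and the inequality $h^*(\theta v)\le\theta h^*(v)$.

Consequently, for every $x'$ and every $t$,

$$h(x')\ge\langle v(t),x'\rangle-\sum_{j\ge1}\frac{t_j^2\|\Pi_jv\|^2}{2\lambda_j},$$

with equality when $x'=x$ and all $t_j=1$. The supremum of the right side over $t$ is the bracket in (4), with $\omega_0=\Pi_0v$ and $\omega_j=\Pi_jv/\|\Pi_jv\|$ (or $\omega_j=0$ if $\Pi_jv=0$). Let $\Omega$ be the closure of the set of these tuples. Then (4) holds wherever $h$ is differentiable, and hence everywhere by continuity. ∎

**5.3 Corollary.** Let $h$ be convex and satisfy (1).

(a) If $k=1$, the conditions of Theorem 5.2 hold exactly for $\lambda x^2/2$ and $\max(\alpha_1x,-\alpha_2x)$, with $\lambda,\alpha_1,\alpha_2>0$.

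(b) If $h$ is differentiable, they hold exactly when $h$ is a quadratic form.

(c) If $h$ is a norm, they hold exactly when all extreme points of the dual unit ball have the same Euclidean length. Otherwise the loss is not determined at any step size. For the $\ell_p$-norms with $k\ge2$, they hold exactly when $p\in\{1,2,\infty\}$.

*Proof.* Part (a) is read off from (4).

In (b), differentiability at the origin forces $U_0=\{0\}$. By (26) every vector is then a gradient, so $D\equiv0$ and $h^*$ is quadratic.

In (c), linear growth forces $m=0$, so the extreme points of the dual ball lie on a sphere. They form a symmetric set which spans $\mathbb R^k$, and so the centre is the origin. The converse is Example 2.3. Finally, the stationary distribution of $X/a$ does not depend on $a$, so the loss is determined at all step sizes or at none. ∎

In one dimension, then, Pflug's two examples are the only ones, apart from unequal slopes. If accuracy is measured by the position of the iterate, only the first survives.

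**5.4 Theorem.** Let $h$ be convex and satisfy (1). The stationary mean $EX$ is determined at every term of some sequence $a\to0$ if and only if $h$ is a quadratic form. The same holds for $E\|X\|^2$.

*Proof.* For $h=\frac12\langle Ax,x\rangle$ we have $EX=0$ and $E\|X\|^2=a\operatorname{tr}\big(CA^{-1}(2I-aA)^{-1}\big)$. For the converses we use (19). Since $M$ is symmetric, the equation $\dot x=Mx+b$ has a solution $x^*(t)$ which is affine in $t$.

Suppose that the coordinate $f(x)=x_i$ is determined. If $Me=\mu e$ with $\|e\|=1$ and $\mu\ne0$, consider the two solutions $x^*(t)\pm e^{\mu t}e$. By (21), the sum of the two values of $h$ is $O(1+t^2)$. By (6) it is at least $2\alpha(e^{\mu t}-1)$, which is impossible. Hence $M=0$. Applying this to all coordinates gives $x=Ng(x)+\text{const}$ almost everywhere, for some matrix $N$. This matrix must be invertible. So $g$ is affine and $h$ is quadratic.

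Suppose now that $f(x)=\|x\|^2$ is determined, so that $dh/dt=\|x\|^2-\kappa$ along all solutions. If $Me=\mu e$ with $e\neq0$ and $\mu\le0$, then for large $r$ the solution $x^*(t)+re^{\mu t}e$ has $dh/dt\ge1$ for all sufficiently negative $t$. This contradicts $h\ge0$. Hence $M$ is positive definite, $x^*$ is constant, and $\kappa=\|x^*\|^2$. Integration of (21) gives

$$h(x)=h(x^*)+\int_{-\infty}^0\big(\|x^*+e^{tM}(x-x^*)\|^2-\|x^*\|^2\big)\,dt.$$

This is a polynomial of degree two, and by (1) it is a quadratic form. ∎

In particular, among the convex functions satisfying (1), the quadratic forms are the only ones for which the stationary mean equals the minimum point for all small step sizes and all admissible errors.
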